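# Minimal response time moments in parallel processor sharing queues in heavy traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Join-the-Shortest-Queue (JSQ) keeps parallel queues level, which is good for the mean response time. We ask which routing is best for the higher moments when the servers use processor sharing (PS). Arrivals are Poisson, job sizes are exponential and unknown to the router, and the load tends to one. In this limit, the smallest $k$th moment over all routing rules is given by a deterministic problem over periodic paths. For every $k\ge2$, oscillating queue lengths do strictly better than JSQ or any fixed proportions. We solve the problem for the second moment, both for two servers with arbitrary rates and for any number of identical servers. The optimal path is a sawtooth that stops short of emptying the queues. For two identical servers, the router should stay with one queue until it holds about 93% of the jobs, with a small safety stock to prevent idling. The mean remains asymptotically optimal, and the scaled variance falls from 3 under JSQ to about 2.46.

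**Index Terms:** Queueing theory, response times, processor sharing, optimal routing, heavy traffic.

## I. Introduction

A load balancer in front of time-sharing servers is usually modelled as a router feeding parallel PS queues, and the standard router is JSQ. With identical exponential servers, JSQ stochastically minimizes the number of jobs [2], [3], and hence the mean response time. In heavy traffic it makes the servers act as one pooled server [4]. Studies of JSQ and its weighted versions with PS servers have largely concerned queue lengths and means [5]–[7].

Bor and Harrison [1] went further. They computed the response time density and its first four moments numerically for two JSQ-PS queues. They then tuned the tie-breaking probability to lower these moments, and proposed adding a fixed offset to the comparison of queue lengths. This suggests a broader question: *how small can a router make the higher moments, if it is free to use any rule at all?*

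Level queues turn out to be the wrong aim. With exponential job sizes, each departure from a PS queue is a uniformly chosen job, so new jobs continually overtake old ones. A router can limit overtaking by sending a long run of arrivals to one server and then leaving that server alone. The price is that jobs meet queues of very different lengths.

We determine the best compromise in heavy traffic. Every moment is reduced to a deterministic problem, and neither tie-breaking probabilities nor fixed offsets affect its limit under JSQ. The second-moment problem is solved for the model of [1] with any two rates, and for $N$ identical servers. Bounds that meet as the number of identical servers grows are obtained for all moments. We know of no earlier determination of the optimal second or higher moment over routing rules for PS servers.

Several ingredients come from earlier work. The heavy-traffic response time of a single M/M/1-PS queue is a product of two exponential variables [8]. Safety stocks that secure pooling appear in [9], [10]. Fast oscillation at a nearly constant total is the averaging principle for polling systems [11]. Routing that stays with one server for long runs was proposed in [12] to save communication. Our fluid queue is the unsteady stirred tank of chemical engineering [13].

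Section II derives the deterministic problem, Section III solves it for the second moment, Section IV compares the optimum with JSQ, and Section V concludes. The longer proofs are in the appendices.

## II. Heavy-traffic limits for the response time moments

### A. The model

There are $N\ge2$ PS servers with fixed rates $\mu_i>0$, normalized so that $\sum_i\mu_i=1$. Put $\mu_*=\min_i\mu_i$. Arrivals are Poisson with rate $\lambda=1-\varepsilon$. Queue $i$ holds $Q_i$ jobs, each of which leaves at rate $\mu_i/Q_i$, and $Q=\sum_iQ_i$.

A *rule* assigns each job irrevocably to a queue on arrival. It may randomize and use the whole past, but not job sizes or future arrivals. We allow every rule that has a steady state, and write $T$ for the steady-state response time.

Let $I=\sum_i\mu_i1\{Q_i=0\}$ be the idle capacity. Balancing rates, overall and across each level of $Q$, gives for every rule

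$$E I=\varepsilon,\qquad P(Q\ge n)\ge\lambda^n. \tag{1}$$

In particular $\varepsilon ET\ge1$, by Little's law.

### B. Profiles and the rules that follow them

**Definition 1.** A *profile* is a periodic Lipschitz function $\xi:\mathbb R\to(0,1)^N$ with $\sum_i\xi_i=1$ and $\xi_i'\ge-\mu_i$. Let $L$ be a period and put

$$e_i(u,v)=\exp\Big(-\int_u^v\frac{\mu_i}{\xi_i(s)}\,ds\Big).$$

To define the *residence time* $\tau_\xi$, choose $(i,u)\in\{1,\dots,N\}\times[0,L)$ with density $(\mu_i+\xi_i'(u))/L$, and set $P(\tau_\xi>t\mid i,u)=e_i(u,u+t)$.

Here $\xi_i$ is the share of the jobs held by queue $i$, and $\mu_i+\xi_i'$ is its share of the arrivals. Variation of constants gives $\xi_i(v)=\int_{-\infty}^v(\mu_i+\xi_i'(u))e_i(u,v)\,du$. Fubini's theorem then yields

$$E(\tau_\xi-t)^+=\frac1L\sum_i\int_0^L\xi_i(u)\,e_i(u,u+t)\,du. \tag{2}$$

Thus $E\tau_\xi=1$ for every profile.

**Definition 2.** Let $M_i=\lceil\varepsilon^{-1/2}\rceil+d_i$, where the $d_i\ge0$ are fixed integers. A rule is *guarded* if it restarts whenever the system empties, and sends each arrival to a queue with $Q_i<M_i$ whenever there is one. The following guarded rules differ in what they do when there is none.

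1. *Tracking a profile $\xi$.* A phase $\varphi$ is zero while the system is empty and otherwise grows at rate $1/Q$. An arrival joins the first queue with $Q_i\le Q\xi_i(\varphi)$.
2. *Switching at $0<\alpha<\beta<1$, for $N=2$.* Arrivals follow a pointer. It moves to queue 2 when $Q_1\ge\beta Q>0$, and to queue 1 when $Q_1\le\alpha Q$.

The profile associated with switching is the one in which $\xi_1$ rises from $\alpha$ to $\beta$ with slope $\mu_2$ and falls back with slope $-\mu_1$.

JSQ with fixed offsets, which minimizes $Q_i-d_i$ and breaks ties with fixed probabilities, is automatically guarded. Its associated profile is the constant $\xi_i=1/N$.

### C. The optimal moments

**Proposition 1.** *Let $\varepsilon\to0$.*

*(a) Under tracking, switching, or JSQ with fixed offsets, $\varepsilon T$ converges in distribution and in all moments to $Z\tau_\xi$. Here $\xi$ is the associated profile and $Z$ is an independent unit exponential variable.*

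*(b) For every integer $k\ge2$,*

$$\varepsilon^k\inf_{\text{rules}}ET^k\to k!\,m_k,\qquad\text{where } m_k=\inf_\xi E\tau_\xi^k.$$

All the rules in (a) have $\varepsilon ET\to1$, so they are asymptotically optimal for the mean.

A constant profile has $E\tau_\xi^k=k!\sum_i\mu_i(\xi_i/\mu_i)^k\ge k!$, with equality at $\xi_i=\mu_i$. The next result shows that constant profiles are never optimal.

**Proposition 2.** *For all service rates and every integer $k\ge2$, we have $m_k<k!$ and*

$$\frac{2^k}{k+1}\le m_k\le\frac{2^k}{k+1}\Big(1-\sum_i\mu_i^2\Big)^{1-k}.$$

For identical servers, it follows that $m_k\to2^k/(k+1)$ as $N\to\infty$. The limiting $k$th moment of JSQ then exceeds the optimum by a factor tending to $(k+1)!/2^k$.

## III. Solving the problem for the second moment

### A. A single queue

Fix $\mu\in(0,1)$. Call a positive periodic Lipschitz function $q$ *admissible* if $-\mu\le q'\le1-\mu$. Let $a$ be the unique periodic solution of

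$$a'=\mu\,(q-a/q).$$

The quantity $a/\mu$ is the total age of the fluid in the queue. A bar denotes an average over a period, and $\operatorname{Var}q=\overline{q^2}-\bar q^{\,2}$.

Each component $\xi_i$ of a profile is admissible for $\mu_i$, with $a_i(v)=\mu_i\int_{-\infty}^v\xi_i(u)e_i(u,v)\,du$. Integrating (2) over $t$ gives

$$E\tau_\xi^2=2\sum_i\bar a_i/\mu_i. \tag{3}$$

The *sawtooth* with centre $c$ and half-width $h<c$ rises from $c-h$ to $c+h$ with slope $1-\mu$ and falls back with slope $-\mu$. To express its cost, put $p=1/(1-\mu)$ and, for $w\in[0,1]$,

$$g(w)=\frac{p\sqrt w\,\coth(p\operatorname{artanh}\sqrt w)-1-w}{p-2},\qquad K_\mu(w)=1+\frac{(p+3)w-6g(w)}{3(p+1)}.$$

Limits are taken at $p=2$ and at $w=0,1$. For example,

$$K_{1/2}(w)=\frac23+\frac{2w}9+\frac{(1-w)^2\operatorname{artanh}\sqrt w}{3\sqrt w}.$$

The tangent to $K_\mu$ at $w$ is the line $x\mapsto S+Bx/3$, where

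$$S=S_\mu(w)=1-\frac{2(g-wg')}{p+1},\qquad B=B_\mu(w)=\frac{p+3-6g'}{p+1}. \tag{4}$$

**Lemma 1.** *A sawtooth has $\bar q=c$, $\operatorname{Var}q=h^2/3$ and $\bar a=c^2K_\mu(h^2/c^2)$. The function $K_\mu$ is strictly convex. As $w$ runs over $[0,1]$, $B$ increases continuously from $-1$ to $1/(2-\mu)$, and $S$ decreases continuously from $1$ to $1/(2-\mu)$.*

### B. A sharp inequality

By Lemma 1, there are unique $w_\mu^-,w_\mu^+\in(0,1)$ with

$$B_\mu(w_\mu^-)=-\frac{\mu}{2-\mu},\qquad B_\mu(w_\mu^+)=\frac{\mu}{1+\mu}.$$

The central step is that the tangents to the right of $w_\mu^-$ bound the cost of every admissible path, whatever its shape.

**Lemma 2.** *If $w_\mu^-\le w<1$, then every admissible $q$ satisfies*

$$\bar a\ge S_\mu(w)\,\bar q^{\,2}+B_\mu(w)\operatorname{Var}q.$$

*Equality holds for sawtooths with $h^2/c^2=w$.*

To use this for two unequal servers, we must know that both relevant tangents lie in the permitted range. Define the continuous, strictly increasing function $\Lambda_\mu(w)=p^2w/S_\mu(w)^2$.

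**Lemma 3.** *For every $\mu\in(0,1)$, we have $\Lambda_{1-\mu}(w^-_{1-\mu})\le\Lambda_\mu(w_\mu^+)$.*

### C. The optimal rules

**Proposition 3.** *In each case below, $\varepsilon^2\inf_{\text{rules}}ET^2\to4V$ as $\varepsilon\to0$.*

*(a) For two servers with arbitrary rates,*

$$V=\min_{c_1+c_2=1,\ 0<h<\min(c_1,c_2)}\ \sum_{i=1}^2\frac{c_i^2}{\mu_i}K_{\mu_i}\Big(\frac{h^2}{c_i^2}\Big).$$

*The minimum is attained. For a minimizer, switching at $\alpha=c_1-h$ and $\beta=c_1+h$ is asymptotically optimal.*

*(b) For $N$ identical servers, $V=\min_wK_{1/N}(w)$, attained at a unique $w^*\in(0,1)$. It is asymptotically optimal to track $N$ evenly staggered sawtooths with centre $1/N$ and half-width $\sqrt{w^*}/N$.*

*Proof.* By Proposition 1 and (3), it suffices to show that the stated profiles minimize $\sum_i\bar a_i/\mu_i$, with value $V$.

(b) By Lemma 1, $B$ vanishes at a unique $w^*\in(w^-_{1/N},1)$, and there $S=V$. Lemma 2 gives $\sum_iN\bar a_i\ge NV\sum_i\bar\xi_i^{\,2}\ge V$. Exactly one of the staggered sawtooths is rising at any time, so their sum is constant. They therefore form a profile, and it gives equality.

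(a) For $0\le y\le y^+:=\min_j\Lambda_{\mu_j}(w^+_{\mu_j})$, define $w_i(y)$ by $\Lambda_{\mu_i}(w_i)=y$, and put $b_i(y)=B_{\mu_i}(w_i)/\mu_i$. Throughout this range $b_j\le1/(1+\mu_j)$ for both $j$.

At $y^+$, equality holds for some $j$. Lemma 3 shows that the other index $i$ then has $b_i\ge-1/(2-\mu_i)=-1/(1+\mu_j)$. So $b_1+b_2$ is nonnegative at $y^+$ and negative at $0$, and it vanishes at some $y\in(0,y^+]$. At this $y$, for both orderings of the indices,

$$b_i=-b_j\ge-\frac1{1+\mu_j}=-\frac1{2-\mu_i}.$$

Hence $w^-_{\mu_i}\le w_i<1$, and Lemma 2 applies to both servers.

Write $S_i=S_{\mu_i}(w_i)$. Every profile has $\operatorname{Var}\xi_1=\operatorname{Var}\xi_2$, so the variance terms cancel. By the Cauchy–Schwarz inequality,

$$\sum_i\frac{\bar a_i}{\mu_i}\ge\sum_i\frac{S_i\bar\xi_i^{\,2}}{\mu_i}\ge\Big(\sum_i\frac{\mu_i}{S_i}\Big)^{-1}=:V_0.$$

Take $c_i=V_0\mu_i/S_i$, so that $c_1+c_2=1$. The number $h=c_i\sqrt{w_i}=V_0\mu_1\mu_2\sqrt y$ is the same for both $i$. The two sawtooths with these parameters form a profile, and it gives equality throughout. By Lemma 1, $V_0=V$. ∎

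## IV. Evaluation

Among rules that are asymptotically optimal for the mean, Proposition 3 shows that the smallest limiting variance of $\varepsilon T$ is $4V-1$. Table I evaluates the formulas. The ratio 1:2 is that of the heavy-load example in [1].

**Table I.** Limiting variance of $\varepsilon T$. Decimals in the last two columns are rounded.

| Service rates | JSQ | Best constant profile | Optimum | Optimal range of $Q_1/Q$ |
|---|---|---|---|---|
| 1:1 | 3 | 3 | 2.46 | 0.07 to 0.93 |
| 1:2 | 3.5 | 3 | 2.53 | 0.01 to 0.76 |
| 1:1:1 | 3 | 3 | 2.18 | 0.01 to 0.66 |
| $N$ equal, $N\to\infty$ | 3 | 3 | 5/3 | |

For comparison, a pooled first-come-first-served server has scaled variance 1. With many identical servers, routing alone thus removes two thirds of the excess variance of JSQ-PS.

With two identical servers, the optimal rule sends half of the arrivals to the *longer* queue in the limit. It also pays to stop short of emptying. Draining completely gives $K_{1/2}(1)=8/9$, whereas $\min K_{1/2}\approx0.865$.

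## V. Conclusion

For exponential job sizes in heavy traffic, a router can lower each higher moment of the PS response time below its JSQ value without affecting the limiting mean. For two servers with any rates, a guarded two-threshold switching rule is asymptotically optimal for the second moment among all size-blind rules.

We have not determined $m_k$ for $k\ge3$ at finite $N$, nor $m_2$ for three or more unequal servers. The size of the gain at moderate load, and the case of other job size distributions, also remain open.

## References

[1] J. Bor and P. G. Harrison, "Response time in a pair of processor sharing queues with Join-the-Shortest-Queue scheduling," arXiv:2405.11927, 2024.

[2] W. Winston, "Optimality of the shortest line discipline," *J. Appl. Probab.*, 1977.

[3] R. R. Weber, "On the optimal assignment of customers to parallel servers," *J. Appl. Probab.*, 1978.

[4] G. J. Foschini and J. Salz, "A basic dynamic routing problem and diffusion," *IEEE Trans. Commun.*, 1978.

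[5] V. Gupta, M. Harchol-Balter, K. Sigman and W. Whitt, "Analysis of join-the-shortest-queue routing for web server farms," *Perform. Eval.*, 2007.

[6] V. Gupta and N. Walton, "Load balancing in the non-degenerate slowdown regime," arXiv:1707.01969.

[7] J. Selen, I. Adan and S. Kapodistria, "Approximate performance analysis of generalized join the shortest queue routing," arXiv:1509.05533.

[8] J. A. Morrison, "Response-time distribution for a processor-sharing system," *SIAM J. Appl. Math.*, 1985.

[9] F. P. Kelly and C. N. Laws, "Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling," *Queueing Syst.*, 1993.

[10] Y.-C. Teh and A. R. Ward, "Critical thresholds for dynamic routing in queueing networks," *Queueing Syst.*, 2002.

[11] E. G. Coffman, A. A. Puhalskii and M. I. Reiman, "Polling systems with zero switchover times: a heavy-traffic averaging principle," *Ann. Appl. Probab.*, 1995.

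[12] R. Atar, I. Keslassy, G. Mendelson, A. Orda and S. Vargaftik, "Persistent-idle load-distribution," *Stoch. Syst.*, 2020.

[13] E. B. Nauman, "Residence time distribution theory for unsteady stirred tank reactors," *Chem. Eng. Sci.*, 1969.

[14] A. Miele, "Extremization of linear integrals by Green's theorem," in *Optimization Techniques*, Academic Press, 1962.

## VI. Appendices

### A. Proof of Proposition 1

Constants $c,C>0$ do not depend on $\varepsilon$, which is taken small.

**Step 1: the total under a guarded rule.** We show that a guarded rule has a steady state, that $Ee^{\varepsilon Q/2}$ is bounded, and that $\varepsilon Q$ converges to a unit exponential variable.

Put $X=\sum_i(Q_i-M_i)^+$ and $Y=\sum_i(M_i-Q_i)^+$, so that $Q=\sum_iM_i+X-Y$. Let $z=e^{\varepsilon/2}$, fix $b>1$ with $(1-\mu_*)b<1$, and set

$$F_1=z^{X-Y},\qquad F_2=1\{X>0\}\,z^Xb^Y.$$

Writing $\mathcal L$ for the drift, we have $\mathcal LF_1=(1-1/z)(\lambda z-1+I)F_1$. For $F_2$ there are three cases.

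- If $Y=0$, then $\mathcal LF_2\le CF_1$.
- If $Y>0$ and $X=0$, the next event leaves $X=0$, so $\mathcal LF_2=0$.
- If $Y>0$ and $X>0$, then $X$ cannot rise. Also $Y$ falls at rate $\lambda$ and rises at rate at most $1-\mu_*$. Hence $\mathcal LF_2\le-cF_2$.

When $I>0$ and $X>0$, we have $Y\ge\varepsilon^{-1/2}$, and so $c\varepsilon^3F_2\ge F_1$. When $X=0$, we have $F_1\le1$. Therefore

$$\mathcal L(F_1+\varepsilon^3F_2)\le(1-1/z)\big[I\,1\{X=0\}-(\varepsilon/2-C\varepsilon^2)F_1\big].$$

For fixed $\varepsilon$, this drift is bounded above by a negative constant outside the finite set $\{X=0\}$ of queue lengths. From that set, the system empties before the next arrival with probability bounded below. So the regeneration cycles have finite mean, and a steady state exists.

Averaging the drift inequality and using (1) gives $EF_1\le2+O(\varepsilon)$. Since $\varepsilon M_i\to0$, we get $\limsup Ee^{\varepsilon Q/2}\le2$. By (1), any weak limit $Z$ of $\varepsilon Q$ stochastically dominates a unit exponential. It also has $Ee^{Z/2}\le2$, so it is a unit exponential.

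**Step 2: survivors under any rule.** Let $n_i(t)$ count the jobs that are in queue $i$ throughout $[0,t]$. Campbell's formula gives $\lambda E(T-t)^+=\sum_iEn_i(t)$.

With $r=\mu_i/\max(Q_i,1)$, we have $dn_i=-rn_i\,dt+d\mathcal M$, where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle_t\le t$. Solving pathwise,

$$n_i(t)=Q_i(0)e^{-\int_0^tr}+\int_0^te^{-\int_s^tr}\,d\mathcal M(s).$$

The integrand is monotone in $s$ and lies in $[0,1]$. Integration by parts bounds the last term in absolute value by $2\sup_{s\le t}|\mathcal M(s)|$. By Doob's inequality, this has mean at most $4\sqrt t$. Writing $q_i^\varepsilon(t)=\varepsilon Q_i(t/\varepsilon)$, we obtain

$$\lambda E(\varepsilon T-t)^+=\sum_iE\Big[q_i^\varepsilon(0)\exp\Big(-\int_0^t\frac{\mu_i\,ds}{\max(q^\varepsilon_i(s),\varepsilon)}\Big)\Big]+O(\sqrt{\varepsilon t}). \tag{5}$$

**Step 3: fluid limits.** Consider any family of rules for which $\varepsilon EQ$ is bounded. Each $q_i^\varepsilon$ has drift in $[-\mu_i,1]$ and a martingale part of variance $O(\varepsilon)$ on bounded intervals. Their sum has drift $I-\varepsilon$, and $E|I-\varepsilon|\le2\varepsilon$.

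So the processes are tight. Every subsequential limit $q$ is a stationary nonnegative Lipschitz process on $\mathbb R$, with $q_i'\ge-\mu_i$ and with $\sum_iq_i=Z$ constant in time. By (1), $Z$ stochastically dominates a unit exponential. By Skorokhod's theorem we may take the convergence to be almost sure and locally uniform.

For $t>0$, the exponential in (5) converges to $\exp(-\int_0^t\mu_i/q_i)$. This is clear if $q_i>0$ on $[0,t]$. Otherwise the limiting integral diverges because $q_i$ is Lipschitz, and Fatou's lemma applies.

**Step 4: the lower bound in (b).** We may assume that $\varepsilon^kET^k$ is bounded. Then $\varepsilon EQ$ is bounded by Little's law, and Step 3 applies. For a path $x$, put

$$J(x;u)=k(k-1)\sum_ix_i(u)\int_0^\infty t^{k-2}\exp\Big(-\int_u^{u+t}\frac{\mu_i}{x_i}\Big)dt.$$

Since $ET^k=k(k-1)\int_0^\infty t^{k-2}E(T-t)^+dt$, equation (5) and Fatou's lemma give $\liminf\varepsilon^kET^k\ge EJ(q;0)$ along the subsequence.

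Suppose that $\zeta$ has all the properties of a profile except periodicity. Follow it on $[0,n]$, return linearly to $\zeta(0)$ in time $1/\mu_*$, and repeat. This gives a profile $\xi$. By (2), the average of $J(\xi;\cdot)$ is $E\tau_\xi^k\ge m_k$. For both paths the exponentials in $J$ are at most $e^{-\mu_*t}$. Hence $J$ is bounded, and the modification changes $\int_0^nJ$ by a bounded amount. So

$$\int_0^nJ(\zeta;u)\,du\ge nm_k-C.$$

Apply this to $\zeta(u)=\tilde q(Zu)/Z$, where $\tilde q_i=(q_i+\delta Z)/(1+N\delta)$ and $\delta>0$. We have $J(\tilde q;Zu)=Z^kJ(\zeta;u)$. Stationarity and $n\to\infty$ give, for each $R$,

$$E[J(\tilde q;0);Z\le R]\ge m_kE[Z^k;Z\le R].$$

Let $\delta\to0$ by bounded convergence, and then let $R\to\infty$. This gives $EJ(q;0)\ge m_kEZ^k\ge k!\,m_k$.

**Step 5: part (a).** For these rules, $Z$ is a unit exponential by Step 1. We first identify $q$.

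Under tracking, the phase modulo $L$ converges along a further subsequence to $\varphi_0+t/Z$. Put $D_i(t)=q_i(t)-Z\xi_i(\varphi_0+t/Z)$. On a compact interval where $D_i>0$, queue $i$ receives no arrivals once $\varepsilon$ is small. There $q_i'=-\mu_i$ and $D_i'\le0$.

If $D_i(t_0)>0$, it follows that $D_i>0$ and $q_i'=-\mu_i$ on all of $(-\infty,t_0]$. This contradicts $q_i\le Z$. So every $D_i\le0$. As $\sum_iD_i=0$, we conclude that

$$q(t)=Z\,\xi(\varphi_0+t/Z). \tag{6}$$

Under JSQ with fixed offsets, the same argument gives $q_i\le Z/N$, and hence (6).

Under switching, it gives $\alpha Z\le q_1\le\beta Z$. The guard is then inactive on compact intervals for small $\varepsilon$. So $q_1$ travels between the two thresholds with slopes $\mu_2$ and $-\mu_1$, and (6) holds again.

The variables $q_i^\varepsilon(0)$ are uniformly integrable by Step 1, so we may pass to the limit in (5). By stationarity, we may then average over the time origin. Equations (6) and (2) give $E(\varepsilon T-t)^+\to E(Z\tau_\xi-t)^+$ for all $t$. This implies convergence in distribution.

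It remains to bound the moments. For a job present at time 0, let $H$ be its departure rate integrated from time 0 until it leaves. Given the past, $H$ is a unit exponential. Let $\bar Z$ be the average of $\varepsilon Q$ over $[0,t/\varepsilon]$. If the job survives that interval, Jensen's inequality gives $H\bar Z\ge\mu_*t$. Its survival indicator is therefore at most $(\mu_*t)^{-n}(H^{2n}+\bar Z^{2n})$. Summing over jobs and using Step 1,

$$\lambda E(\varepsilon T-t)^+\le(\mu_*t)^{-n}E\big[\varepsilon Q(0)\big((2n)!+\bar Z^{2n}\big)\big]\le C_nt^{-n}$$

for every $n$. So all moments converge. This proves (a), and taking the infimum over $\xi$ gives the upper bound in (b). ∎

### B. Proof of Proposition 2

**Lower bound.** Given $(i,u)$, the density of $\tau_\xi$ is $\mu_ie_i(u,u+t)/\xi_i(u+t)$. Its logarithmic derivative is $-(\mu_i+\xi_i')/\xi_i\le0$, so $\tau_\xi$ has a nonincreasing density. By Khinchin's representation, it has the law of $UW$, where $U$ is uniform on $[0,1]$ and $W\ge0$ is independent of $U$. Since $EW=2$,

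$$E\tau_\xi^k=\frac{EW^k}{k+1}\ge\frac{2^k}{k+1}.$$

**Upper bound.** Put $L=2/(1-\sum_i\mu_i^2)$. Let the functions $x_i$ take turns to rise from 0 with slope $1-\mu_i$ for a time $\mu_iL$, each falling with slope $-\mu_i$ for the rest of the period. Their sum is constant and equals $\sum_i\mu_i(1-\mu_i)L/2=1$.

Take $\xi_i=(x_i+\delta)/(1+N\delta)$ and let $\delta\to0$. Each $x_i$ vanishes once per period, so (2) gives $E(\tau_\xi-L)^+\to0$. Also $P(\tau_\xi>t)\le e^{-\mu_*t}$, so all moments of $W$ stay bounded. Any weak limit of $W$ thus has mean 2 and is at most $L$. Hence $m_k\le2L^{k-1}/(k+1)$.

**Strict inequality.** Take $\xi_1=\mu_1+h\mu_*\sin(u/h)$ and $\xi_2=\mu_2-h\mu_*\sin(u/h)$, with $\xi_i=\mu_i$ for $i>2$. The mean of $\mu_i/\xi_i$ is $r_i=(1-h^2\mu_*^2/\mu_i^2)^{-1/2}$ for $i\le2$, and $r_i=1$ otherwise. Then

$$e_i(u,u+t)=\exp\big(-r_it+P_i(u)-P_i(u+t)\big),$$

where $P_i$ is periodic and $O(h^2)$. The difference $P_i(u)-P_i(u+t)$ has mean zero in $u$, and $\xi_i=\mu_i+O(h)$. So the $i$th term of (2) is $(\mu_i+O(h^3))e^{-r_it}$, uniformly in $t$. For small $h$,

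$$E\tau_\xi^k=k!\sum_i\mu_ir_i^{1-k}+O(h^3)<k!.\qquad∎$$

### C. Proof of Lemma 1

Put $\sigma=p-1$ and $\theta=\sigma/(\sigma+2)=\mu/(2-\mu)$. Rescale time by $\mu$, so that $a'=q-a/q$ and $-1\le q'\le1/\sigma$. Define

$$u=q+a/q,\qquad v=q^\sigma(a-\theta q^2).$$

Differentiation gives

$$u'=\frac{1+q'}{q}\,a',\qquad v'=q^\sigma(1-\sigma q')\,a'. \tag{7}$$

**The cost of a sawtooth.** A sawtooth is uniformly distributed on $[c-h,c+h]$, which gives its mean and variance. By scaling, take $c=1$. Put $\alpha=1-h$, $\beta=1+h$, $w=h^2$, and

$$f=ph\,\frac{\beta^p+\alpha^p}{\beta^p-\alpha^p}=1+w+(p-2)g(w).$$

By (7), $a=q(u_0-q)$ while $q$ falls, and $a=\theta q^2+v_0q^{-\sigma}$ while $q$ rises, for constants $u_0,v_0$. These expressions agree at $q=\alpha$ and $q=\beta$. At those two points, therefore, $v_0=u_0q^p-(1+\theta)q^{p+1}$. This gives $u_0=2(p+f)/(p+1)$.

The period is $p(\beta-\alpha)$. For $p\ne2$, integrating over the two branches gives

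$$p\,\bar a=u_0+(\sigma\theta-1)\Big(1+\frac w3\Big)+\sigma\,\frac{2u_0-(1+\theta)(3+w)}{2-p}.$$

This simplifies to $\bar a=K_\mu(w)$. The case $p=2$ follows by continuity.

**Convexity.** Differentiating the definition of $g$ gives

$$2w(1-w)g'=(p+2)w-(1+3w)g-(p-2)g^2. \tag{8}$$

Put $\gamma=(p+2)/3$ and $\Gamma=\gamma(p^2-1)/3$. The function $g$ is analytic at 0, and (8) yields $g=\gamma w-\Gamma w^2/5+O(w^3)$. So $g''(0)<0$.

Suppose that $g''$ has a first zero $w_1\in(0,1)$. On $(0,w_1]$ we have $g\le\gamma w<\gamma$. At a zero of $g'$ in this interval, the derivative of (8) would give $2w(1-w)g''=3(\gamma-g)>0$, which is false. So $g'(w_1)>0$.

Differentiating (8) twice gives, at $w_1$,

$$w(1-w)g'''=-g'\big(1+(p-2)g'\big)=-g'f'.$$

With $w=\tanh^2x$, we have $f=p\tanh x/\tanh px$, and $f'>0$ because $\sinh2px>p\sinh2x$. So $g'''(w_1)<0$, which is impossible at a first zero of $g''$. Hence $g$ is strictly concave and $K_\mu$ is strictly convex.

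Finally, the explicit formula gives $g(1)=1$ and $g'(1)=1/2$. The claims about $B$ and $S$ follow from (4). ∎

### D. Proof of Lemma 2

We keep the notation and time scale of Appendix C. The proof cuts the orbit of $(q,a)$ into simple loops, as in rainflow counting of fatigue cycles. Each loop is then compared with a sawtooth, in the manner of Miele's method [14].

Any admissible $q$ is a uniform limit of piecewise linear ones with the same period and slopes $-1$ and $1/\sigma$. Both sides of the inequality converge, so we may assume that $q$ has this form. On each linear piece, $a''=2q'\ne0$ at any zero of $a'$. So $a'$ has finitely many zeros in a period, and they lie on the parabola $a=q^2$.

Put $z=\bar q$ and $A=S-B$. By Lemma 1, $A\ge0$ and $S\le1$. By hypothesis, $B\ge-\theta$. Define

$$\ell(q,a)=a-Bq^2-A(2zq-z^2).$$

The inequality to be proved is $\oint\ell\,dt\ge0$. Keeping $z$ fixed, we prove this for every closed orbit of the above form.

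**Step 1: sawtooths.** The function $K_\mu$ lies above its tangent, so every sawtooth has $\bar a\ge Sc^2+Bh^2/3$. Hence $\bar\ell\ge A(c-z)^2\ge0$. The tangent inequality is an equality when $h^2/c^2=w$, which proves the last assertion of the lemma.

**Step 2: orbits on which $a$ rises once and falls once.** Let $a$ range over $[x^2,y^2]$, with $0<x<y$. Its extremes occur at the points $(x,x^2)$ and $(y,y^2)$. By (7), $u$ and $v$ move weakly in the same direction as $a$. So $u\le2y$ and $v\ge(1-\theta)x^{\sigma+2}$. The orbit therefore lies in the convex region

$$\theta q^2+(1-\theta)x^{\sigma+2}q^{-\sigma}\le a\le q(2y-q). \tag{9}$$

The lower curve is strictly convex with minimum at $(x,x^2)$. The upper curve is strictly concave with maximum at $(y,y^2)$. They cross at two points, with $0<\alpha<x<y<\beta$. The boundary of (9) is thus the orbit of the sawtooth between $\alpha$ and $\beta$.

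Put $\phi=\ell/(q-a/q)$. Write the arcs on which $a$ rises and falls as graphs $q_+(a)\ge\sqrt a$ and $q_-(a)\le\sqrt a$. Then

$$\oint\ell\,dt=\int_{x^2}^{y^2}\big[\phi(q_+(a),a)-\phi(q_-(a),a)\big]\,da.$$

With $\rho=a/q^2$, we compute

$$
\begin{aligned}
-(q-a/q)^2\,\partial_q\phi&=q^2\big[\rho^2+(1-3B)\rho+B\big]+A\big[(1+\rho)z^2-4\rho qz\big]\\
&\ge\frac{q^2}{1+\rho}\Big[(\rho+B)(1-\rho)^2+4(1-S)\rho^2\Big].
\end{aligned}
$$

The inequality uses $(1+\rho)z^2-4\rho qz\ge-4\rho^2q^2/(1+\rho)$. In the region (9) we have $\rho\ge\theta\ge-B$, so the last expression is nonnegative.

Thus, within (9), $\phi$ is nonincreasing in $q$ on each side of the parabola. Moving $q_+$ and $q_-$ outwards to the boundary of (9) cannot increase the integral. The boundary is a sawtooth orbit, so Step 1 gives $\oint\ell\,dt\ge0$.

**Step 3: general orbits.** Suppose that $a$ rises $n\ge2$ times. Choose a maximal monotone arc whose range $[a_0,a_1]$ is shortest. The arcs before and after it are distinct, and both cover $[a_0,a_1]$.

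Over this range, these two arcs are continuous graphs on the same side of the parabola. One touches the parabola at $a_0$ and the other at $a_1$, so they meet.

Cut the orbit at its two passages through a meeting point. This gives two closed orbits of the same form, one with a single rise and one with $n-1$ rises. The integral of $\ell$ is additive, so induction completes the proof. ∎

### E. Proof of Lemma 3

Let $\Theta(x)=9x/(1+x^3)$ for $x\le1/2$, and $\Theta(x)=4$ for $x\ge1/2$. It suffices to show, for every $\mu$, that

$$\Lambda_\mu(w_\mu^-)\le\Theta(1-\mu)\qquad\text{and}\qquad\Lambda_\mu(w_\mu^+)\ge\Theta(\mu).$$

We use $\gamma$ and $\Gamma$ from Appendix C. Concavity of $g$ gives $\max(w,wg')\le g\le\gamma w$.

**Step 1: the bound at $w=w_\mu^-$.** Here $g'=(p+1)/3$ by (4). Put $s=g-wg'$, so that $(2-p)^+/3\le s/w\le1/3$. Equation (8) becomes

$$1=\frac{p^3+1}9\,w+s\Big[\frac1w+\frac{2p^2-2p+5}3+(p-2)\frac sw\Big].$$

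Also $S^2\ge1-4s/(p+1)\ge1-2s$.

If $p\ge2$, the bracket is at least 2. Then $S^2\ge(p^3+1)w/9$, and so $\Lambda_\mu\le9p^2/(p^3+1)=\Theta(1-\mu)$.

If $p<2$, the bracket is at least $2+(2p^2-p)/3$. Then

$$\frac{S^2}w\ge\frac{p^3+1+(2-p)(2p^2-p)}9=\frac{p^2}4+\frac{(2-p)(4p^2-3p+2)}{36},$$

and so $\Lambda_\mu\le4=\Theta(1-\mu)$.

**Step 2: $w_\mu^+\ge6/(p^2+5)$.** Put $\delta(w)=\gamma-g/w\in[0,\gamma]$ and $\nu=\frac23(p^2-4)>-2$. Equation (8) reads

$$2(1-w)(w\delta)'=\Psi(w,\delta):=\Gamma w-\delta\big[1+(3+\nu)w-(p-2)w\delta\big].$$

For $\delta\in[0,\gamma]$, we have $\partial_\delta\Psi=-1-3w-2(p-2)w(\gamma-\delta)<0$.

We compare $\delta$ with $\delta_0=\Gamma w/(5+\nu w)$, which also lies in $[0,\gamma]$. It satisfies

$$\Psi(w,\delta_0)=\delta_0\big[4-3w+(p-2)w\delta_0\big]$$

and

$$2(1-w)(w\delta_0)'=\delta_0\Big[2(1-w)+\frac{10(1-w)}{5+\nu w}\Big]\le\delta_0\Big[4-\frac{16}5w\Big].$$

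For $p<2$ we have $(2-p)\delta_0\le(4-p^2)(p^2-1)/27\le1/12$. So $2(1-w)(w\delta_0)'\le\Psi(w,\delta_0)$ for every $p$. The function $w(\delta-\delta_0)$ vanishes at 0 and is increasing wherever it is negative. Hence $\delta\ge\delta_0$.

By (4), $1+B=6(w\delta)'/(p+1)$, and therefore

$$1+B\le\frac{3\Psi(w,\delta_0)}{(p+1)(1-w)}.$$

At $w=6/(p^2+5)$, this becomes

$$1+B\le\frac{2(p+2)\big[4p^2+2+6(p-2)\delta_0\big]}{9(p+1)(p^2+1)},\qquad\delta_0=\frac{2(p+2)(p^2-1)}{27(p^2+1)}.$$

If $p\ge2$, the bracket is at most $\frac{40}9(p^2+1)$, so $B<1/3$. If $p\le2$, we drop the term in $\delta_0$ and use

$$3(p+1)(p^2+1)-2(4p^2+2)=(p-1)(3p^2-2p+1)\ge0$$

to get $B\le(p-1)/3$. In both cases $B\le(p-1)/(2p-1)=\mu/(1+\mu)$. Since $B$ is strictly increasing, the claim follows.

**Step 3: the bound at $w=w_\mu^+$.** The tangent at $w$ lies below $K_\mu(1)=4/(3(2-\mu))$ at the point 1. Together with Step 2, this gives

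$$S\le\frac4{3(2-\mu)}-\frac\mu{3(1+\mu)},\qquad\Lambda_\mu\ge\frac6{\big(1+5(1-\mu)^2\big)S^2}.$$

If $\mu\ge1/2$, then $S\le11/(9(2-\mu))$ and $1+5(1-\mu)^2\le(2-\mu)^2$. So $\Lambda_\mu\ge486/121>4$.

If $\mu\le1/2$, the bound on $S$ is convex in $\mu$, with end values $2/3$ and $7/9$. Hence $S\le\frac29(3+\mu)$. The inequality of arithmetic and geometric means gives $2+11\mu^3\ge3\cdot11^{1/3}\mu\ge\frac{13}2\mu$, so

$$(3+\mu)^2\le9+\tfrac{13}2\mu\le11(1+\mu^3).$$

Also

$$\mu\big(1+5(1-\mu)^2\big)\le\min\big(6\mu,\ \mu+\tfrac54(1-\mu)\big)\le\tfrac65.$$

Combining these bounds,

$$\Lambda_\mu\ge\frac{405}{44}\cdot\frac{\mu}{1+\mu^3}\ge\Theta(\mu).\qquad∎$$
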